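# Optimal Network Locality for Every Site: Approximation Thresholds for Fair Multi-Site Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-Component Multi-Site Placement Problem, each of $n\ge k$ sites hosts one of $k$ components and fetches the others from their nearest hosts. No site can pay less than its *ideal cost*, the sum of its distances to the $k-1$ closest other sites. We prove that, for metric distances and any $n$, a single allocation brings every site within a factor $2+O(k^{-1/800})$ of its own ideal cost. A randomized algorithm finds it in expected polynomial time. The best factor previously known was 3. The constant 2 is optimal: for each $k\ge3$, no factor below $2-1/(k-1)$ can be guaranteed, and approximating the largest site cost below that factor is NP-hard. We also consider minimizing the longest single fetch, known as basic resource replication. When $k$ is part of the input, we show that the known factor 3 is optimal unless $P=NP$, which closes the gap between 2 and 3.

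*Keywords:* network locality, replica placement, fairness, domatic partition, approximation algorithm, hardness of approximation

## 1. Introduction

A service that is too large for one site is cut into components, which are replicated across a network. Leblet, Li, Simon and Yuan [1] formalized the resulting question as the *$k$-Component Multi-Site Placement Problem* ($k$-CMSP). Every site stores one component and needs all $k$ of them. Its cost is the sum of its distances to the nearest copy of each.

The best outcome for a site is to find the components it lacks on its $k-1$ nearest neighbors. The algorithms of [1] aim at this outcome, which cannot in general be given to all sites together. The authors observe that a good total cost can hide badly served sites, and they propose a heuristic, without a guarantee, for the worst one. This raises the question studied here: how close to its ideal cost can *every* site be brought at the same time?

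Known methods give a factor 3 [2, 3], by the three-hop argument common in facility location. If clients and servers are different nodes, 3 is the right constant (Section 3.1). In $k$-CMSP, however, every client is also a server. We show that this lowers the constant to exactly 2 as $k$ grows. Our results, all for metric distances, are as follows.

First, we give an algorithm under which every site pays at most $2+O(k^{-1/800})$ times its ideal cost (Theorem 5). The bound holds for every output of the algorithm, and no relation between $n$ and $k$ is needed beyond $n\ge k$. One allocation therefore approximates every monotone norm of the site costs within this factor, including the maximum and all weighted sums.

Second, we prove a lower bound of $2-1/(k-1)$, both for existence and for polynomial-time approximation of the largest site cost (Theorem 3). Unless $NP=ZPP$, the best ratio achievable in expected polynomial time for the fairness objective of [1] thus tends to 2.

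Third, we show that the longest single fetch behaves differently. It is NP-hard to tell whether all components can be placed within one hop of every site, or whether some site must travel three hops (Theorem 4, with $k$ part of the input). The 3-approximations of [4, 5] are therefore optimal unless $P=NP$.

The main obstacle to the first result is that one server can be a nearest neighbor of arbitrarily many sites. By the pigeonhole principle, some of those sites may then see a single component on all their neighbors, so bounds in expectation do not become bounds for every site. Our remedy is that sites which crowd around one server are close to each other and can serve each other. Once they do, each server matters to few sites, and the Lovász local lemma applies.

## 2. Related Works

For the total cost, [1] gives the ratio $\frac32k-\frac52$. This objective is a special case of metric data placement, which has a 10-approximation [6], recently improved to $1+2e$ [7]. Etesami and Başar [2] showed that selfish equilibria of the uniform problem are within a factor 3 of optimal, by an argument that applies to each site separately. Etesami [3] obtained the factor 3 with a greedy algorithm. We know of no better per-site bound for large $k$. Allocations that are exactly ideal for all sites are studied in [8, 9]. They exist for $k=2$ and on trees, and deciding their existence is NP-complete for $k\ge3$.

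For the longest fetch, Ko and Rubenstein [4] gave a distributed 3-approximation. Khuller, Saha and Sarpatwar [5], who named the problem basic resource replication, gave a polynomial-time 3-approximation and proved hardness below 2. To our knowledge this gap has remained open. Lemma 3 of [1] is a combinatorial form of the same upper bound.

We use several existing ideas. The process of Section 4.2 and its potential function are adapted from the iterative rounding of Byrka et al. [10]. That rounding, and its improvement to $1+2/e$ [11, 12], selects one set of facilities and bounds expected or total cost. We need $k$ disjoint sets and a bound at every site. We obtain them with a Rödl nibble [13] and the algorithmic local lemma [14]. The local lemma was applied to domatic partitions in [15]. The choice of centers and the use of the nearest other center follow Charikar et al. [16]. Our reductions start from a theorem of Guruswami and Lee [17], and stacking covering instances in layers goes back to Chuzhoy et al. [18]. The new ingredients are the pools of Lemma 6, the local form of the rounding, the repair procedure, and the reduction of Theorem 4.

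## 3. Problem Analysis

Let $V$ be a set of $n\ge k\ge2$ sites. The distance $d$ is symmetric and satisfies the triangle inequality, and $B(v,t)$ is the closed ball of radius $t$ around $v$. An *allocation* is a map $\varphi:V\to\{1,\dots,k\}$. We write $S_c=\varphi^{-1}(c)$, set $d(v,\emptyset)=\infty$, and define
$$\mathrm{cost}(v)=\sum_{c=1}^k d(v,S_c).$$
A set of sites is *rainbow* if its members hold distinct components.

Let $N(v)$ be a set of $k$ sites nearest to $v$, including $v$, at distances $0=r_1(v)\le\dots\le r_k(v)$. The ideal cost and its average are
$$\bar d_v=\sum_{j=1}^k r_j(v),\qquad a_v=\bar d_v/k.$$
Let $\ell_1(v)\le\dots\le\ell_k(v)$ be the numbers $d(v,S_c)$ in sorted order. We recall the known bounds.

**Lemma 1** (see [1, 2, 3]). *Every allocation has $\mathrm{cost}(v)\ge\bar d_v$ for all $v$. A greedy allocation has $\mathrm{cost}(v)\le3\bar d_v$ for all $v$.*

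PROOF. Distinct components need distinct hosts, so $\ell_j(v)\ge r_j(v)$. Now scan the sites, giving each the component currently farthest from it. If the $j$ sites nearest to $v$ are rainbow, then $\ell_j(v)\le r_j(v)$. Otherwise two of them hold the same component. When the later one was scanned, all components were within $2r_j(v)$ of it. Hence $\ell_j(v)\le3r_j(v)$. □

Our lower bounds use the following result. Fractions of vertices and edges may be taken with respect to probability weights, which play no part in our constructions.

**Theorem 2** (Guruswami and Lee [17]). *For every integer $q\ge2$ and every $\xi>0$ there is $\kappa>0$ such that it is NP-hard to distinguish the following cases for a $2q$-uniform hypergraph.*

- *Yes: some $q$-coloring of the vertices puts all $q$ colors in every edge.*
- *No: every set with at least a fraction $\xi$ of the vertices contains at least a fraction $\kappa$ of the edges.*

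### 3.1. The Largest Site Cost

**Theorem 3.** *Fix $k\ge3$. There is a metric instance in which every allocation has a site with $\mathrm{cost}(v)\ge(2-\frac1{k-1})\bar d_v>0$. Moreover, it is NP-hard to approximate $\min_\varphi\max_v\mathrm{cost}(v)$ within any factor below $2-\frac1{k-1}$.*

PROOF. Given a hypergraph, join its vertices into a clique. For each edge $A$, add a site $v_A$ adjacent to the vertices of $A$. Use hop distances. If all vertices of $A$ hold the same component, then $v_A$ has at most two components within one hop, so $\mathrm{cost}(v_A)\ge1+2(k-2)=2k-3$.

For the first claim, take all $(k-1)$-subsets of $k(k-2)+1$ vertices. Some edge $A$ is always monochromatic, and $\bar d_{v_A}=k-1$.

For the second, apply Theorem 2 with $q=k$ and $\xi=1/k$. In the Yes case, any extension of the coloring gives every site cost $k-1$. In the No case, the heaviest color class contains an edge, so some site pays at least $2k-3$. □

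Suppose instead that clients host nothing. Take $k(k-1)+1$ servers and, for each $k$-subset, one client adjacent to its members. Some client then pays at least $3k-2$, against an ideal cost of $k$. Any constant below 3 must therefore use the fact that clients are servers.

### 3.2. The Longest Fetch

Following [1], an *$s$-domatic partition of size $k$* of a graph is an allocation in which every vertex has all $k$ components within $s$ hops.

**Theorem 4.** *Given a graph and an integer $k$, it is NP-hard to distinguish graphs with a 1-domatic partition of size $k$ from graphs with no 2-domatic partition of size $k$. Hence it is NP-hard to approximate $\min_\varphi\max_{v,c}d(v,S_c)$ within any factor below 3.*

PROOF. We apply Theorem 2 twice to the same satisfiability instance. The first application, with two colors and $\xi=1/4$, gives a hypergraph $(W_1,E_1)$ and a constant $\kappa$. The second, with an even number $q\ge12/\kappa$ of colors and $\xi=1/2$, gives $(W_2,E_2)$. Both are Yes instances or both are No instances.

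Let $k$ be the least multiple of $q$ with $k\ge6|E_2|/\kappa$. The graph has polynomial size and three layers.

1. For each $x\in W_1$ there is a block $P_x$ of $k/2$ sites. All sites of this layer form one clique.
2. For each $A\in E_1$ and $y\in W_2$ there is a block $P_{A,y}$ of $k/q$ sites. They are adjacent to all sites of $P_x$, for all $x\in A$.
3. For each $A\in E_1$ and $A'\in E_2$ there is one site $v_{A,A'}$. It is adjacent to all sites of $P_{A,y}$, for all $y\in A'$.

In the Yes case, split the components into two halves and store in $P_x$ the half given by the color of $x$. Also split them into $q$ equal slices and store in $P_{A,y}$ the slice given by the color of $y$. Every site then has all components within one hop.

In the No case, consider any allocation, and let $X_c$ be the set of $x$ such that $P_x$ holds $c$. Each $x$ lies in at most $k/2$ of these sets. Hence, for at least $k/3$ components, $X_c$ has at most a fraction $3/4$ of $W_1$. Each such $X_c$ misses at least a fraction $\kappa$ of the edges. By averaging, there is $A\in E_1$ such that at least $\kappa k/3$ components are absent from $\bigcup_{x\in A}P_x$. At least $\kappa k/6$ of them are also absent from the $|E_2|$ sites $v_{A,\cdot}$.

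Each block $P_{A,y}$ holds at most $k/q$ components. So one of these remaining components, say $c$, appears in $P_{A,y}$ for at most a fraction $6/(\kappa q)\le1/2$ of the vertices $y$. The other vertices contain an edge $A'\in E_2$. Every site within two hops of $v_{A,A'}$ lies in a block $P_{A,y}$ with $y\in A'$, lies in a block $P_x$ with $x\in A$, or has the form $v_{A,\cdot}$. None of them holds $c$. □

These graphs have minimum degree at least $k-1$, so they contain the $(k-1)$-nearest graphs of their hop metrics. Any No instance thus shows, unconditionally, that the three hops in Lemma 3 of [1] cannot be reduced to two.

## 4. Approximation Algorithm

**Theorem 5.** *There are an absolute constant $C$ and a randomized algorithm with expected polynomial running time that, for every metric instance, always returns an allocation with*
$$\mathrm{cost}(v)\le\min\{3,\ 2+Ck^{-1/800}\}\cdot\bar d_v\qquad\text{for every site }v.$$

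Throughout this section,
$$\varepsilon=1/\lfloor k^{1/800}\rfloor,\qquad\eta=\varepsilon^5,\qquad\theta=\varepsilon^8,\qquad K=\theta^{-4}k,$$
so that $k\ge\theta^{-100}$. Constants in $O(\cdot)$ are absolute. By Lemma 1, it suffices to obtain the factor $2+O(\varepsilon)$ when $\varepsilon$ is below a small absolute constant.

We may assume that distinct sites have positive distance. If all distances vanish, the problem is trivial. Otherwise let $\Delta$ be the least positive distance, and add $\varepsilon\Delta/k$ to the distance between any two distinct sites. A positive ideal cost grows by a factor at most $1+\varepsilon$. A site whose ideal cost was zero will pay less than $\Delta$, and so pays zero in the original instance.

The algorithm first gives each site a cap on the distances it counts (Section 4.1). It then builds a random allocation that is good for all capped costs (Sections 4.2 and 4.3). Finally it repairs this allocation so that the caps can be removed (Section 4.4).

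### 4.1. Centers, Caps and Pools

Scan the sites by nondecreasing $a_v$. A site $v$ becomes a *center* unless an earlier center lies within $\varepsilon^{-3}a_v$ of it. Let $z(v)$ be a center nearest to $v$, and let $e_v=d(v,z(v))$. For a center $z$, let $D_z$ be the distance to the nearest other center, or $\infty$ if there is none. Then
$$D_z>\varepsilon^{-3}a_z,\qquad e_v\le\varepsilon^{-3}a_v,\qquad a_{z(v)}\le2a_v.\tag{1}$$
For the last inequality, note that some center $z'$ with $a_{z'}\le a_v$ is within $\varepsilon^{-3}a_v$ of $v$. If $z'\ne z(v)$, then $\varepsilon^{-3}a_{z(v)}<d(z(v),z')\le2\varepsilon^{-3}a_v$.

The *core* of $z$ is
$$I_z=B(z,h_z),\qquad h_z=\min\{a_z/\eta,\ \varepsilon D_z\}.$$
We call $z$ *isolated* if $h_z=a_z/\eta$. An isolated center also has a *fringe*
$$O_z=\{u\in N(z):h_z<d(z,u)<D_z/2\}.$$
Markov's inequality gives $|O_z|\le\eta k$. All cores and fringes are pairwise disjoint. Let $\mathcal O$ be the union of the fringes. For centers $z'\ne z$ we have $D_z,D_{z'}\le d(z,z')$, and therefore
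$$d(z,I_{z'})\ge(1-\varepsilon)D_z,\qquad d(z,O_{z'})\ge D_z/2.\tag{2}$$

A site $v$ with $z=z(v)$ is *inner* if $e_v\le2\varepsilon D_z$, and *outer* otherwise. Its *cap* is
$$b_v=\begin{cases}\min\{2\varepsilon^{-6}a_v,\ (1-3\varepsilon)D_z\}&\text{if }v\text{ is inner},\\ e_v/\varepsilon&\text{if }v\text{ is outer}.\end{cases}$$
In both cases,
$$b_v\le2\varepsilon^{-6}a_v,\qquad\eta\,b_v\,|N(v)\cap\mathcal O|=O(\varepsilon)\bar d_v.\tag{3}$$
For an outer site, this follows from $b_v\le\varepsilon^{-4}a_v$. For an inner site, $O_z$ contributes at most $\eta^2kb_v\le2\varepsilon^4\bar d_v$. By (2), a site of any other fringe is at distance at least $D_z/3\ge b_v/3$ from $v$, so these sites contribute at most $3\eta\bar d_v$.

We now let crowded sites serve each other. Given disjoint sets of $K$ sites, called *pools*, define
$$f_v=\min_{\text{pools }G}\ \max_{w\in G}d(v,w),$$
with $f_v=\infty$ if there is no pool. Each pool will hold almost all components, so $v$ may lower its cap to $b'_v=\min\{b_v,f_v\}$. It then needs to rely only on
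$$F_v=\{u\in N(v):(2+2\varepsilon)d(v,u)<b'_v\}.$$

**Lemma 6.** *Pools can be chosen in polynomial time so that each site belongs to at most $k^2$ of the sets $F_v$.*

PROOF. Start with no pool. Scan the pairs $(u,t)$, where $t$ is a distance from $u$, by nondecreasing $t$. If at least $K$ sites $v\in B(u,t)$ currently have $f_v>2t$, make $K$ of them a pool. All sites of $B(u,t)$ then have $f_v\le2t$, so no site is chosen twice. The values $f_v$ only decrease. At the end, therefore,
$$|\{v:d(u,v)\le t<f_v/2\}|<K\qquad\text{for all }u\text{ and all }t\ge0.\tag{4}$$

If no pool was formed, (4) gives $n<K\le k^2$. Otherwise $f$ is finite and $|f_u-f_v|\le d(u,v)$. Suppose $u\in F_v$. Then $d(u,v)<f_v/(2+2\varepsilon)$, so $\frac23f_u<f_v<2f_u$. The interval $[f_v/(2+2\varepsilon),f_v/2)$ thus contains a number $t=f_u(1+\varepsilon)^{-i}$ with $i$ an integer and $1\le i\le2/\varepsilon$. For this $t$, the site $v$ is counted in (4). There are at most $2K/\varepsilon\le k^2$ such sites $v$. □

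Let $\Gamma$ be the graph that joins two sites when they lie in a common set $F_v$ or in a common fringe. Its degree is at most $k^3+k$, whatever $n$ is. Let $F_v^+$ consist of $F_v$ and its neighbors in $\Gamma$.

### 4.2. Placing One Component

A *run* selects hosts for one component from a set $R$ of available sites. It has an integer parameter $J$. Put $\delta=\theta^2$, $p=\delta/J$ and $T=\theta^{-3}$.

Each site of $R$ has one main coin and $J-1$ private dummy coins. In each of $T$ rounds, every coin *rings* independently with probability $p$. A site rings when its main coin does. Two sites of $R$ are *mates* if they are distinct and lie in the same fringe. Initially all sites of $R$ are *active*. A site is *live* if it is active and none of its mates has rung in an earlier round. A round has three steps.

1. Each active site $u$ forms a list $W(u)$ of exactly $J$ coins. The list contains the main coins of $u$ and of its $J-1$ nearest live $\Gamma$-neighbors. If there are too few such neighbors, dummy coins of $u$ fill the list.
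2. An active site that rings is *taken*. It is also *opened* if it is live and none of its mates rings in this round.
3. An active site becomes inactive if any coin on its list rings.

Let $g_v$ be the minimum of $b'_v$ and the distance from $v$ to the nearest opened site of $F_v^+$.

**Lemma 7.** *Suppose that $|F_v\cap R|\le J$ for every site, $|O_z\cap R|\le2\eta J$ for every fringe, and $|G\cap R|\ge\theta^{-4}J/3$ for every pool. Then:*

*(a) All sites of $R$ are taken with the same probability $\pi\le(1+\theta)/J$, and at most one site of each fringe is opened.*

*(b) Each pool contains an opened site with probability at least $1-\theta$.*

*(c) For each site $v$, writing $b=b'_v$ and $F=F_v\cap R$,*
$$\mathbb E\,g_v\le b-\frac1J\sum_{u\in F}\bigl(b-2d(v,u)\bigr)+\frac{3\eta b}J|F\cap\mathcal O|+O(\theta)b.$$

PROOF. (a) Every list has $J$ coins, so a site is active after $t$ rounds with probability $(1-p)^{Jt}$. Hence
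$$\pi=p\sum_{t=0}^{T-1}(1-p)^{Jt}\le\frac{p}{1-e^{-\delta}}\le\frac{1+\delta}J.$$
The claim on fringes follows from the opening rule.

(b) Consider the first round, and regard each site outside $\mathcal O$ as a fringe of its own. A fringe $X$ opens a site of $G$ with probability at least $|G\cap X\cap R|\,p/2$, independently of the other fringes. The probability that none does is at most $\exp(-|G\cap R|p/2)\le\exp(-\theta^{-2}/6)\le\theta$.

(c) Write $d_u=d(v,u)$, and identify sites with their main coins. At the start of a round, let $S$ be the set of live sites of $F$, and let $\beta$ be the value of $g_v$ for the sites opened so far. Following [10], set
$$y=\frac{|S|}J,\qquad Z=\frac1J\sum_{u\in S}d_u,\qquad\Phi=2Z+(1-y)\beta.$$
Since $2d_u\le b$ on $F$, we have $0\le\Phi\le b$. After the first round in which a site of $S$ rings, we stop the analysis and reset $\Phi$ to the new value of $\beta$. This value bounds the final $g_v$.

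We estimate the expected change of $\Phi$ in one round. If $S=\emptyset$, it cannot increase, so assume $S\ne\emptyset$. A *clash* at a site means that the site and one of its mates both ring in this round. Among any $J$ given sites, a clash has probability at most $\delta^2$.

*Some site of $S$ rings.* Barring a clash in $S$, the new $\Phi$ is at most the average of $d_u$ over the ringing sites of $S$. By symmetry, this average has conditional mean $Z/y$. The case has probability $\delta y+O(\delta^2)$, so it contributes at most
$$\delta(Z-y\Phi)+O(\delta^2)b.\tag{5}$$

*No site of $S$ rings.* Let $\beta'\le\beta$ be the new value of $\beta$. The change of $\Phi$ is at most $\frac1J\sum(\beta'-2d_u)$, summed over the sites $u$ that leave $S$. Define
$$\beta_u=\min\bigl(\{\beta\}\cup\{2d_u+d_w:w\in S\setminus W(u)\}\bigr).$$
If a coin of $W(u)\setminus S$ rings, then $u$ leaves $S$, and $\beta'\le\beta_u$ barring a clash in $W(u)$. To see this, let $w\in S\setminus W(u)$. Then $w$ is a live neighbor that $u$ did not list. So $W(u)$ has no dummy coin, and the opened site is within $d(u,w)\le d_u+d_w$ of $u$.

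The probability that a coin of $W(u)\setminus S$ rings while no site of $S$ does is $p|W(u)\setminus S|+O(\delta^2)$. Since $|W(u)\setminus S|=(J-|S|)+|S\setminus W(u)|$, we have
$$|W(u)\setminus S|\,(\beta_u-2d_u)\le(J-|S|)(\beta-2d_u)+\sum_{w\in S}d_w.$$
Summing over $u\in S$, these departures contribute at most
$$\delta\bigl((1-y)(y\beta-2Z)+yZ\bigr)+O(\delta^2)b.\tag{6}$$
The only other way for $u$ to leave $S$ is that a mate rings. This has probability at most $2\eta\delta$ and adds at most $b/J$.

The main terms of (5) and (6) add up to $-\delta(1-y)Z\le0$. The expected change in one round is thus at most
$$O(\delta^2)b+2\eta\delta b\,|S\cap\mathcal O|/J.$$
Over all rounds, the first term totals $O(\theta)b$. A site is active for $\pi/p$ rounds in expectation, so the second totals at most $3\eta b|F\cap\mathcal O|/J$.

If the analysis never stops, then $g_v\le\Phi+yb$ at the end. The term $yb$ contributes at most $e^{-\delta T}b\le\theta b$ in expectation. Initially $\Phi=b-\frac1J\sum_{u\in F}(b-2d_u)$, which proves (c). □

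### 4.3. Placing All Components

We use the theorem of Moser and Tardos [14] in the following form. Suppose that finitely many bad events are determined by independent variables. Suppose that each has probability at most $P$ and shares variables with at most $D\ge1$ others, where $eP(D+1)\le1$. Then resampling finds an outcome that avoids them all, and the expected number of resamplings is at most the number of events.

Put $H_v=\sum_{j=1}^k\min\{(2+2\varepsilon)r_j(v),\,b_v\}$.

**Lemma 8.** *In expected polynomial time one can find an allocation $\varphi_0$ in which all fringes are rainbow and, for every site $v$ and every $i\le k$,*
$$\sum_{c=1}^i\min\{d(v,S_c),b_v\}\le\frac ik\bigl(H_v+O(\varepsilon)\bar d_v\bigr)+O(\varepsilon^2)\bar d_v.\tag{7}$$

PROOF. We work in phases, starting from $R=V$ and $\rho=1$. A phase sets
$$J=\lceil(1+\theta)\rho k\rceil,\qquad m=\lfloor\theta\rho k\rfloor,$$
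and performs $m$ independent runs on $R$, one for each of the next $m$ components. An opened site receives the component of the last run that opened it. All taken sites then leave $R$, and $\rho$ is multiplied by $(1-\pi)^m$.

We stop when $\rho<\theta$ or when fewer than $m$ components remain. A phase lowers $\rho$ by at most $\rho\pi m\le m/k$, so in either case at most $\theta k$ components remain. Each phase has $m\ge\theta^2k/2$, so there are at most $2\theta^{-2}$ phases. By Lemma 7(a), no component is repeated in a fringe. We allocate the remaining sites in any way that keeps the fringes rainbow.

*The invariant.* For $w:V\to[0,1]$, write $w(R)=\sum_{u\in R}w(u)$. We track the indicators of all pools, all fringes, and all sets $F_v$ and $F_v\cap\mathcal O$. For each $v$ we also track the function equal to $1-2d(v,u)/b'_v$ for $u\in F_v$ and to zero elsewhere. We maintain
$$|w(R)-\rho\,w(V)|\le sk^{2/3}\quad\text{after }s\text{ phases}.\tag{8}$$
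At the start of a phase the right side is at most $\theta\rho k$, so the hypotheses of Lemma 7 hold. Also, $w(R)/J=w(V)/k+O(\theta)$ for the functions attached to a site $v$. By the definition of $F_v$,
$$\sum_{u\in F_v}2d(v,u)+(k-|F_v|)b'_v\le H_v.$$
Lemma 7(c) and (3) now give, for each run,
$$\mathbb E\,g_v\le\mu_v:=\bigl(H_v+O(\varepsilon)\bar d_v\bigr)/k+O(\theta)b_v.$$

*Bad events.* In a run, the *witness* of $v$ is its nearest opened site in $F_v^+$, and the witness of a pool is its first opened site. We break ties by a fixed order, and a witness may fail to exist. A witness is *lost* if a later run of the phase takes it. With $R'$ denoting the next available set, the bad events of a phase are the following.

- For a tracked $w$: $|w(R')-(1-\pi)^mw(R)|>k^{2/3}$.
- For a site $v$: the sum of $g_v$ over the runs exceeds $m\mu_v+k^{2/3}b_v$.
- For a pool: more than $\theta m+k^{2/3}$ runs have no witness.
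- For a site or a pool: more than $\theta m+k^{2/3}$ of its witnesses are lost.

*Their probabilities.* Expose the runs in order. Let $X_i\in[0,K]$ be determined by the first $i$ runs. Suppose that, given the earlier runs, $X_i>k^{1/10}$ has probability at most $\exp(-k^{1/10})$. Truncating at $k^{1/10}$ and applying Azuma's inequality gives
$$\Pr\Bigl[\Bigl|\sum_{i=1}^m\bigl(X_i-\mathbb E[X_i\mid\text{earlier runs}]\bigr)\Bigr|>k^{2/3}\Bigr]\le ke^{-k^{1/10}}+2e^{-k^{2/15}/8}\le e^{-k^{1/20}}.\tag{9}$$
The tail hypothesis holds if $X_i$ is at most the number of sites that run $i$ takes from a previously determined set of at most $K$ sites. Indeed, that number is bounded by a binomial variable of mean at most $KTp\le\theta^{-6}\le k^{1/10}/10$.

For the first event, let $Y_i$ be the $w$-weight of the sites of $R$ not taken by the first $i$ runs. Put $X_i=(1-\pi)^{m-i}(Y_{i-1}-Y_i)$. The sum in (9) telescopes to $(1-\pi)^mY_0-Y_m$.

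For the second event, use $X_i=g_v/b_v$. For the third, use the indicator that run $i$ has no witness.

For the fourth, let $X_i$ count the witnesses first lost in run $i$. The earlier witnesses not yet lost are distinct sites, so the tail hypothesis holds, and the conditional mean is at most $m\pi\le\theta$. Thus every bad event has probability at most $\exp(-k^{1/20})$.

*Their dependence.* Treat all coins of one site in the phase as one variable. By induction on $t$, the state of a site after round $t$ depends only on variables within $\Gamma$-distance $t$ of it. Each event therefore depends only on variables within distance $T+1$ of one set $F_v$, one fringe or one pool. These sets have at most $K$ members, and each site belongs to at most $k^2+2$ of them. So an event shares variables with at most
$$k^{O(T)}\le\exp\bigl(O(k^{0.03}\log k)\bigr)$$
others. The Moser–Tardos theorem applies. All events can be evaluated in polynomial time, so we can avoid them in expected polynomial time. This also maintains (8).

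*The cost.* Since $k^{2/3}\le\theta m$, the components of one phase satisfy
$$\sum_c\min\{d(v,S_c),b'_v\}\le m\mu_v+O(\theta)mb_v.$$
The set $\{1,\dots,i\}$ consists of whole phases and at most $2\theta k$ further components, each with capped distance at most $b_v$.

It remains to raise the cap from $b'_v$ to $b_v$. This affects only components absent from the pool that defines $f_v$. Since the last two kinds of bad events are avoided, there are $O(\theta)k$ of them. All additional errors total $O(\theta)kb_v$, which is $O(\varepsilon^2)\bar d_v$ by (3). □

### 4.4. Removing the Caps

Under $\varphi_0$, a few components may still be arbitrarily far from a site. We correct this by overwriting sites in the cores only.

Fix a linear order on the pairs of centers that refines their order by distance. For a center $z$, let $\{z,\hat z\}$ be the first pair containing it, so that $d(z,\hat z)=D_z$. Define
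$$U_z=\{u:d(z,u)<(1-\varepsilon)D_z\}\cup I_{\hat z},\qquad Q=\{1,\dots,\lceil7\varepsilon^2k\rceil\}.$$

---
**Algorithm 1: Repair of $\varphi_0$**

**Step A.** For each isolated center $z$, repeat the following while possible. Choose a component $c$ absent from $I_z\cup O_z$. Choose a site $x\in I_z$ whose component is also held by another site of $I_z\cup O_z$. Give $c$ to $x$.

**Step B.** If there are at least two centers, treat them in the order of their pairs $\{z,\hat z\}$. While some component $c$ is absent from $U_z$, choose a site $x\in I_z$ whose component belongs to $Q$ and is also present in $I_{\hat z}$. Give $c$ to $x$.

---

**Lemma 9.** *Algorithm 1 is well defined and runs in polynomial time. Moreover:*

*(a) If $z$ is isolated, at most $3\eta k$ components are absent from $I_z$ at any time, and Step A makes at most $3\eta k$ changes in $I_z$.*

*(b) At the end, all components are within $(1+\varepsilon)D_z$ of each center $z$.*

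*(c) At the end, $\ell_j(z)\le\max\{h_z,(2+2\varepsilon)r_j(z)\}$ for each isolated $z$ and each $j$.*

PROOF. A center $z$ is inner and has $b_z\ge h_z$. By (7), its capped cost under $\varphi_0$ is at most $3ka_z$. So at most $3ka_z/h_z$ components are absent from $I_z$. This is at most $3\varepsilon^2k$ by (1), and it equals $3\eta k$ if $z$ is isolated.

Every change brings in a component absent from the core, so the number of distinct components in a core never falls. Since $|Q|>6\varepsilon^2k$, any two cores always share a component of $Q$. Step B can therefore always choose $x$. Each change increases the number of components in $I_z\cup O_z$ (Step A) or in $U_z$ (Step B). This proves the time bound and (a).

When the turn of $z$ in Step B ends, $U_z\subseteq B(z,(1+\varepsilon)D_z)$ holds all components. By (2), the only cores that meet $U_z$ are $I_z$ and $I_{\hat z}$. If $\hat z$ is treated after $z$, its pair must also be $\{z,\hat z\}$. It then overwrites only components that are present in $I_z$. This proves (b).

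For (c), suppose first that $|I_z|\ge k$. Then $O_z=\emptyset$, Step A puts all components in $I_z$, and Step B leaves $I_z$ unchanged.

Otherwise $I_z\cup O_z=\{u\in N(z):d(z,u)<D_z/2\}$. This set has at most $k$ sites and $O_z$ is rainbow, so the whole set is rainbow after Step A. Step B preserves this. Hence $\ell_j(z)=r_j(z)$ for $j\le|I_z\cup O_z|$. For larger $j$ we have $r_j(z)\ge D_z/2$, and (b) applies. □

PROOF OF THEOREM 5. Fix a site $v$, and write $z=z(v)$, $e=e_v$ and $b=b_v$. By (7), the capped cost $\sum_c\min\{d(v,S_c),b\}$ under $\varphi_0$ is at most $H_v+O(\varepsilon)\bar d_v$. We treat inner and outer sites separately.

*Inner sites.* We first show that the repair barely raises the capped cost. By (2), every core other than $I_z$ is at distance at least $(1-3\varepsilon)D_z\ge b$ from $v$. Only changes in $I_z$ therefore matter.

Write $\tilde d=\min\{d,b\}$. When $x$ receives $c$, the term of $c$ falls by $(\tilde d(v,S_c)-\tilde d(v,x))^+$, where $S_c$ is taken just before the change.

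In Step B, $c$ is absent from $U_z$, so $\tilde d(v,S_c)=b$. The term of the overwritten component rises by at most $b-\tilde d(v,x)$. The capped cost does not increase.

In Step A, the overwritten component is also held by some other site $x'\in I_z\cup O_z$. Its term rises by at most $(\tilde d(v,x')-\tilde d(v,x))^+$. No site outside $I_z\cup O_z$ is closer to $z$ than $x'$ is, so $d(v,x')\le d(v,S_c)+2e$. The net increase is thus at most $2e$. By Lemma 9(a) and (1), these increases total at most $6\eta ke\le6\varepsilon^2\bar d_v$.

The final allocation therefore satisfies
$$\sum_{j=1}^k\min\{\ell_j(v),b\}\le H_v+O(\varepsilon)\bar d_v.\tag{10}$$

If $b=(1-3\varepsilon)D_z$, then Lemma 9(b) gives $\ell_k(v)\le(1+3\varepsilon)D_z$. Removing the cap loses a factor $1+O(\varepsilon)$, and $H_v\le(2+2\varepsilon)\bar d_v$ completes this case.

Otherwise $b=2\varepsilon^{-6}a_v<D_z$. Then $\varepsilon D_z>a_z/\eta$ by (1), so $z$ is isolated. Since $r_j(z)\le r_j(v)+e$, Lemma 9(c) gives
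$$\ell_j(v)\le\max\{e+h_z,\ (2+2\varepsilon)r_j(v)+4e\}.$$
By (1), $e+h_z\le b$ and $4e\le2\varepsilon^3b$. So $\ell_j(v)>b$ implies $\ell_j(v)\le(2+3\varepsilon)r_j(v)$. Adding the parts above the cap to (10), we obtain
$$\mathrm{cost}(v)\le H_v+\sum_{j=1}^k\bigl((2+3\varepsilon)r_j(v)-b\bigr)^++O(\varepsilon)\bar d_v\le(2+O(\varepsilon))\bar d_v.$$

*Outer sites.* By Lemma 9(b), every component ends within $e+(1+\varepsilon)D_z\le e/\varepsilon=b$ of $v$. Let $\lambda_c$ be the capped distance from $v$ to component $c$ under $\varphi_0$. Its final distance can exceed $\lambda_c$ only if $\lambda_c<b$ and its nearest host under $\varphi_0$ is overwritten. Call such a component *displaced*.

For a center $z'\ne z$ we have $D_{z'}\le d(z',z)\le2d(v,z')$. Hence
$$(1-2\varepsilon)d(v,z')\le d(v,x)\le(1+2\varepsilon)d(v,z')\qquad\text{for all }x\in I_{z'}.\tag{11}$$
Also $d(v,I_z)\ge e-\varepsilon D_z\ge e/2$. Every core is thus at distance at least $e/2$ from $v$, and a displaced component ends within $2\lambda_c/\varepsilon$. By (7) with $i=|Q|$, we have $\sum_{c\in Q}\lambda_c=O(\varepsilon^2)\bar d_v$. The displaced components of $Q$ therefore cost $O(\varepsilon)\bar d_v$ in total.

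Any other displaced component lost its host in Step A, inside the core of an isolated center. At most $3\eta k$ of them lost it in $I_z$. For the rest, let $z'$ be the isolated center other than $z$ that is nearest to $v$. By (11), each of them has $\lambda_c\ge(1-2\varepsilon)d(v,z')$. By Lemma 9(a), all but $3\eta k$ of them are finally present in $I_{z'}$, and so end within $(1+5\varepsilon)\lambda_c$. Since $b\le\varepsilon^{-4}a_v$,
$$\mathrm{cost}(v)\le(1+5\varepsilon)\sum_c\lambda_c+6\eta kb+O(\varepsilon)\bar d_v\le(2+O(\varepsilon))\bar d_v.$$

The resampling in Lemma 8 takes expected polynomial time, and all other steps take deterministic polynomial time. □

**Corollary 10.** *For every metric instance, the allocation of Theorem 5 is within a factor $\min\{3,2+Ck^{-1/800}\}$ of optimal for all monotone norms of the vector $(\mathrm{cost}(v))_{v\in V}$ at once.*

PROOF. By Lemma 1, the cost vector of any allocation is at least $(\bar d_v)_{v\in V}$ in each coordinate. □

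## 5. Summary and Conclusions

We have determined how much locality can be promised to every site of a metric network when the number of components is large. The best factor relative to a site's ideal cost lies between $2-1/(k-1)$ and $2+O(k^{-1/800})$. The same two bounds give the hardness and the approximation ratio for the largest site cost. For the longest single fetch, with $k$ part of the input, the threshold is exactly 3 unless $P=NP$.

Several questions remain. We have not optimized the exponent in Theorem 5, and the bound improves on 3 only for very large $k$. We do not know whether $2-1/(k-1)$ is the exact factor for each $k\ge3$. Our lower bounds concern the worst site, so they do not determine the best ratio for the total cost. Finally, our allocations place no limit on the number of sites that one host serves.
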